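# THE WORST-CASE COST OF PROJECTING ONCE PER ITERATION IN THE SPECTRAL PROJECTED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral projected gradient method of Birgin, Martínez, and Raydan has two versions: SPG1 backtracks along the projection arc, whereas SPG2 projects once and backtracks along a segment. Their worst-case complexities on nonconvex problems are shown to differ. Let the gradient be 1-Lipschitz, let $\Delta$ bound the initial optimality gap and $D$ the diameter of the feasible set, and let $M$, $\gamma\le 1/2$, and $\alpha_{\max}$ be the memory, the Armijo constant, and the upper steplength safeguard. Assume that $M\Delta/\gamma\le D^2$ and that $\alpha_{\max}$ and $\Delta/\varepsilon^2$ exceed an absolute constant. SPG1 reduces the projected gradient to $\varepsilon$ in $O(M\Delta/(\gamma\varepsilon^2))$ iterations. For SPG2 with its published backtracking rule, the worst case over problems and initial steplengths is
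$$\Theta\left(\frac{M\Delta}{\gamma\varepsilon^2}\,\min\left\{\alpha_{\max},\frac{D^2}{\varepsilon^2}\right\}\right),$$
and it is attained on a box in ten variables. The order is therefore $\varepsilon^{-4}$ in the range $\varepsilon\ge D/\sqrt{\alpha_{\max}}$. In unrestricted dimension, the lower bound with $\sqrt{\alpha_{\max}}$ in place of $\alpha_{\max}$ holds for every deterministic backtracking rule with reduction factors in a fixed interval $[\sigma_1,\sigma_2]\subset(0,1)$. Without the upper safeguard, SPG2 can converge to a nonstationary point of a $C^\infty$ function on an unbounded box in the plane.

**Key words.** spectral projected gradient, worst-case complexity, lower bounds, nonmonotone line search, safeguards

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C60

## 1. Introduction.

A projected gradient method can shorten a rejected step in two ways. It can reduce the gradient step and project again, or it can retreat along the segment that leads to the point already projected. Birgin, Martínez, and Raydan [5] combined each choice with the spectral steplength of Barzilai and Borwein [3] and the nonmonotone line search of Grippo, Lampariello, and Lucidi [13]. They proved the same convergence theorem for the two resulting algorithms, SPG1 and SPG2, and observed essentially the same performance on fifty test problems. SPG2 needs fewer projections per iteration, and it became the standard version [6, 7].

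Both algorithms confine the spectral steplength to an interval $[\alpha_{\min},\alpha_{\max}]$ and use $\alpha_{\max}$ after a step of nonpositive curvature. The experiments of [5] take $\alpha_{\max}=10^{30}$, which suggests that the size of this number is immaterial. We show that in the worst case this is true of the iteration count of SPG1 and false for SPG2, and we determine the size of the difference.

Upper bounds of order $\varepsilon^{-2}$ are known for several methods of this family. See Cartis, Sampaio, and Toint [9] for unconstrained nonmonotone methods, [12] for scaled gradient projection, and [4] for an active-set method that uses SPG steps. The closest result is that of Lapucci, Liuzzi, Lucidi, Sciandrone, and Scuppa [16, Proposition 3.2] on monotone searches along feasible directions. Applied to the SPG2 direction, it gives a constant proportional to $\alpha_{\max}$.

The lower bounds known to us that apply here also have order $\varepsilon^{-2}$. See Cartis, Gould, and Toint [8] for steepest descent, and Hamaguchi, Marumo, and Takeda [14] for arbitrary deterministic first-order methods under convex constraints. They do not distinguish SPG1 from SPG2, and they leave open whether the factor $\alpha_{\max}$ is a defect of the analysis. The cycling examples of Dai and Fletcher [10] concern projected spectral steps without a line search.

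We prove that the factor $\alpha_{\max}$ is attained, up to the point where the diameter $D$ of the feasible set limits it to $D^2/\varepsilon^2$. With $\alpha_{\max}=10^{30}$, the resulting $\varepsilon^{-4}$ regime extends down to $\varepsilon=10^{-15}D$. The example is a nonconvex bound constrained problem in ten variables. It uses the steplength formula and the backtracking rule of [5], and it works for every memory length, including the monotone case.

Section 2 states the algorithms and derives upper bounds by standard arguments. Section 3 contains the main result, the matching lower bound. Section 4 treats arbitrary backtracking rules and shows that the convergence theorem for SPG2 fails without the upper safeguard. Section 5 contains final remarks.

## 2. The algorithms and their upper bounds.

The problem is to minimize $f$ on a closed convex set $\Omega$. We write $P$ for the projection onto $\Omega$, $\|\cdot\|$ for the Euclidean norm, and
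$$r_t(x)=P(x-t\nabla f(x))-x .$$
We say that $(f,\Omega,x_0)$ belongs to $\mathcal P(\Delta,D)$ if $x_0\in\Omega$, $\nabla f$ is 1-Lipschitz on $\Omega$,
$$f(x_0)-\inf_\Omega f\le\Delta,\qquad\text{and}\qquad \operatorname{diam}\Omega\le D\le\infty .$$
A Lipschitz constant $L$ is reduced to 1 by dividing $f$ by $L$ and multiplying the spectral steplengths by $L$. This replaces $r_1$ by $r_{1/L}$.

The parameters are an integer $M\ge1$ and numbers $\gamma\in(0,1/2]$, $0<\sigma_1<\sigma_2<1$, $0<\alpha_{\min}<\alpha_{\max}$, and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. Put $g_k=\nabla f(x_k)$ and
$$F_k=\max\{f(x_j):\max\{0,k-M+1\}\le j\le k\}.$$

**Algorithm 2.1** (iteration $k$ of SPG1 and SPG2 [5]).

*Step 1.* In SPG1, let $x(\lambda)=x_k+r_\lambda(x_k)$ and begin with $\lambda=\alpha_k$. In SPG2, let $d_k=r_{\alpha_k}(x_k)$ and $x(\lambda)=x_k+\lambda d_k$, and begin with $\lambda=1$.

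*Step 2.* Replace $\lambda$ by a number in $[\sigma_1\lambda,\sigma_2\lambda]$ as long as the following test fails:
$$f(x(\lambda))\le F_k+\gamma\langle g_k,x(\lambda)-x_k\rangle. \tag{1}$$
Call the accepted value $\lambda_k$ and set $x_{k+1}=x(\lambda_k)$.

*Step 3.* Let $s_k=x_{k+1}-x_k$ and $b_k=\langle s_k,g_{k+1}-g_k\rangle$. If $b_k>0$, let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|s_k\|^2/b_k$. Otherwise let $\alpha_{k+1}=\alpha_{\max}$.

For SPG2 write $G_k=-\langle g_k,d_k\rangle$. The backtracking rule of [5], which we call the *standard rule*, computes the minimizer of the interpolating parabola,
$$\lambda_q=\frac{\lambda^2G_k}{2\,[f(x(\lambda))-f(x_k)+\lambda G_k]}. \tag{2}$$
It selects $\lambda_q$ if $\lambda_q\in[0.1,\,0.9\lambda]$, and $\lambda/2$ otherwise. For this rule $\sigma_1=0.1$ and $\sigma_2=0.9$.

Let $T_\varepsilon$ be the first $k$ with $\|r_1(x_k)\|_\infty\le\varepsilon$, which is the stopping test of [5]. Define
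$$H=\min\{\alpha_{\max},D^2/\varepsilon^2\}.$$
The next proof sums over windows of length $M$, as in [9, 13]. The term $D^2/\varepsilon^2$ comes from the argument of Lacoste-Julien [15] for the Frank–Wolfe method.

**Theorem 2.1.** *Let $\alpha_{\max}\ge1$ and $0<\varepsilon\le D$. On $\mathcal P(\Delta,D)$, for any backtracking rule,*
$$T_\varepsilon\le M+\frac{2M\Delta}{\gamma\sigma_1\varepsilon^2}\quad\text{for SPG1},\qquad T_\varepsilon\le M+\frac{4M\Delta H}{\gamma\sigma_1\varepsilon^2}\quad\text{for SPG2}.$$
*These bounds also hold with $\alpha_{\max}=\infty$ for runs in which all $\alpha_k$ are finite.*

*Proof.* Fix $x\in\Omega$ and write $g=\nabla f(x)$ and $r_t=r_t(x)$. The vector $r_t$ minimizes $\langle g,d\rangle+\|d\|^2/(2t)$ over $\Omega-x$. Its optimality condition, followed by comparison with $d=\min\{t,1\}r_1$, gives
$$-\langle g,r_t\rangle\ge\|r_t\|^2/t,\qquad -\langle g,r_t\rangle\ge\tfrac12\min\{t,1\}\|r_1\|^2. \tag{3}$$
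Let $1\le k<T_\varepsilon$. Since $b_{k-1}\le\|s_{k-1}\|^2$, we have $\alpha_k\ge1$.

In SPG1, the descent lemma and (3) give
$$f(x(\lambda))\le f(x_k)+(1-\lambda/2)\langle g_k,r_\lambda(x_k)\rangle .$$
Hence every $\lambda\le1$ passes (1), and $\lambda_k\ge\sigma_1$. By (3), $f(x_{k+1})\le F_k-\delta$ with $\delta=\gamma\sigma_1\varepsilon^2/2$.

In SPG2, (3) gives $G_k\ge\varepsilon^2/2$ and
$$G_k/\|d_k\|^2\ge\max\{1/\alpha_{\max},\ \varepsilon^2/(2D^2)\}\ge1/(2H).$$
By the descent lemma, every $\lambda\le\min\{1,G_k/\|d_k\|^2\}$ passes (1). Hence $\lambda_k\ge\sigma_1/(2H)$, and $f(x_{k+1})\le F_k-\delta$ with $\delta=\gamma\sigma_1\varepsilon^2/(4H)$.

In both cases $F_k$ is nonincreasing, so $F_{k+M}\le F_k-\delta$ whenever $k\ge1$ and $k+M\le T_\varepsilon$. The total decrease is at most $\Delta$, and therefore $T_\varepsilon\le M+M\Delta/\delta$. □

## 3. A worst-case problem in ten variables.

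In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. As in [8], we prescribe the iterates and then interpolate. The interpolation lemma is a consequence of the extension theorem of Wells [18], in the explicit form of Azagra, Le Gruyer, and Mudarra [2]. Drori and Shamir [11] use a similar lemma for lower bounds.

**Lemma 3.1.** *Let finitely many triples $(x_j,\varphi_j,g_j)$ in a Euclidean space satisfy, for some $B>0$ and all $j,k$,*
$$|\varphi_j-\varphi_k-\langle g_k,x_j-x_k\rangle|\le B\|x_j-x_k\|^2,\qquad\|g_j-g_k\|\le B\|x_j-x_k\|.$$
*Then there is a function $\tilde f$ on the whole space, with $7B$-Lipschitz gradient, such that $\tilde f(x_j)=\varphi_j$, $\nabla\tilde f(x_j)=g_j$, and $\tilde f\ge\min_j\{\varphi_j-\|g_j\|^2/(14B)\}$.*

*Proof.* With $L=7B$, the hypotheses imply
$$\varphi_j\le\varphi_k+\tfrac12\langle g_j+g_k,x_j-x_k\rangle+\tfrac L4\|x_j-x_k\|^2-\tfrac1{4L}\|g_j-g_k\|^2 .$$
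Let $Q(x)=\min_j\{\varphi_j+\langle g_j,x-x_j\rangle+\frac L2\|x-x_j\|^2\}$. Under the displayed condition, [2, Theorem 3.4] states that
$$\tilde f=\operatorname{conv}\left(Q+\tfrac L2\|\cdot\|^2\right)-\tfrac L2\|\cdot\|^2$$
interpolates the data and has an $L$-Lipschitz gradient. Here conv denotes the convex envelope. The function $\min Q+\frac L2\|\cdot\|^2$ is a convex minorant of $Q+\frac L2\|\cdot\|^2$, so $\tilde f\ge\min Q$. □

**Lemma 3.2.** *Let $\varphi_0=0$ and $\varphi_{k+1}=F_k-\delta_k$, where $0<\delta_k\le\delta$ and $F_k=\max\{\varphi_j:\max\{0,k-M+1\}\le j\le k\}$. Then, for $k\ge0$ and $m\ge1$,*
$$0\le F_k-\varphi_k\le\delta,\qquad \varphi_{k+m}\ge F_k-\sum_{j=k}^{k+m-1}\delta_j,$$
$$|\varphi_{k+m}-\varphi_k|\le m\delta,\qquad\varphi_k\ge-\delta\lceil k/M\rceil.$$

*Proof.* The first three statements follow from $F_k-\delta_k=\varphi_{k+1}\le F_{k+1}\le F_k$. The last follows by induction from $\varphi_{k+1}\ge\varphi_{\max\{0,k+1-M\}}-\delta$. □

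We now define the iterates. Fix an integer $\nu\ge1$ and put
$$n=4^\nu,\qquad N=n^2,\qquad h=1/N.$$
Every line search will end at $\lambda_k=h$. The iterates are
$$x_k=(v_k,\zeta_k,z_k)\in\mathbb R^2\times\mathbb C\times\mathbb C^3=\mathbb R^{10},$$
and the three groups of variables have different tasks.

- The variables $v$ keep the projected gradient large and make $b_k$ negative. Their bounds cut off their part of $d_k$.
- The variable $\zeta$ has a small gradient but dominates $d_k$. It moves on a circle, and a penalty outside the circle forces the backtracking.
- The variables $z$ keep the iterates far enough apart for interpolation, within a small box.

Let $\beta=(1-h)^N\in[1/3,1/e]$ and $A=2/(1+\beta^2)\in[3/2,2]$. For $k=2N\ell+j$ with $0\le j<2N$, define
$$p(k)=(-1)^\ell,\qquad v(k)=(-1)^\ell\left[1-A(1-h)^j\right],\qquad q(k)=(-1)^\ell h\min\{j,2N-j\}.$$
Since $1-A\beta^2=A-1$, the formulas for $v$ and $q$ remain valid for $j=2N$. Consequently
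$$|v(k)|\le1,\qquad v(k+1)-v(k)=h\,[p(k)-v(k)],\qquad |p(k)-v(k)|\ge A\beta^2\ge\tfrac15. \tag{4}$$

Put $v_k=(v(k),v(k+N))$, and define $p_k$ and $q_k$ in the same way. At each $k$, one coordinate has a local index $j<N$ and the other has local index $j+N$. Thus $\|q_k\|_1=1$. In the next step $|q|$ grows by $h$ in the former coordinate and falls by $h$ in the latter, so
$$\langle v_{k+1}-v_k,\,q_{k+1}-q_k\rangle=h^2A(1-h)^j(1-\beta)\ge h^2/4. \tag{5}$$

The other variables are $\zeta_k=e^{ik/n}$ and $z_k=z(k)$, where the three components of $z(t)$ are
$$z^{(\rho)}(t)=\frac1n\sum_{\ell\ge\nu,\ \ell\equiv\rho\ (\mathrm{mod}\ 3)}2^\ell\left(e^{it/4^\ell}-1\right),\qquad\rho=0,1,2.$$
This is Assouad's construction [1] for embedding the line with metric $|t-t'|^{1/2}$, with the scales below $n$ removed.

Finally, fix $\alpha\ge200N$. Regard $q_k$ as a vector of $\mathbb R^{10}$ by appending zeros, and prescribe
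$$s_k=x_{k+1}-x_k,\qquad g_k=-q_k-\frac N\alpha s_k,\qquad c_k=-\langle g_k,s_k\rangle. \tag{6}$$
We have $c_k>0$, because $\langle q_k,s_k\rangle\ge0$ and $s_k\ne0$.

**Lemma 3.3.** *These sequences have the following properties.*

(i) *$\|x_j-x_k\|^2\ge ch|j-k|$ and $\|z_k\|^2\le Chk$.*

(ii) *$\|s_k\|^2\le3h$, $|\langle g_j,s_k\rangle|\le5h$, and $\|g_j-g_k\|^2\le Ch|j-k|$.*

(iii) *If $m\ge1$ and $j,j'\in[k,k+m]$, then $\|s_j-s_k\|\le Cmh$ and $|\langle g_{j'},s_j\rangle+c_k|\le Cm^2h^2$.*

(iv) *$\langle s_k,g_{k+1}-g_k\rangle<0$.*

*Proof.* (i) Let $m=|j-k|\ge1$. If $m<n$, then $|\zeta_j-\zeta_k|\ge m/(2n)\ge\sqrt{hm}/2$.

Otherwise choose $\ell\ge\nu$ with $4^\ell\le m<4^{\ell+1}$, and consider the component of $n(z_j-z_k)$ that contains the index $\ell$. That term has modulus at least $2^{\ell+1}\sin(1/2)>0.95\cdot2^\ell$. The terms with smaller indices sum to at most $\frac27\,2^\ell$ in modulus, and those with larger indices to at most $m2^{-\ell}/7<\frac47\,2^\ell$. Hence
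$$\|z_j-z_k\|\ge 2^\ell/(11n)\ge\sqrt{hm}/22 .$$
For the second claim, $n\|z_k\|\le\sum_{\ell\ge0}2^\ell\min\{2,k4^{-\ell}\}\le6\sqrt k$.

(ii) Termwise differentiation gives
$$\|z'(t)\|\le2n^{-3/2},\qquad\|z''(t)\|\le2n^{-5/2}. \tag{7}$$
Each $v$-coordinate of $s_k$ is at most $2h$ in modulus. The $\zeta$-part has modulus at most $1/n$, and the $z$-part has norm at most $2n^{-3/2}$. Since $n\ge4$, we get $\|s_k\|^2\le3h$, and then $|\langle g_j,s_k\rangle|\le2h+3h$. For $j\ne k$,
$$\|g_j-g_k\|\le2\min\{1,h|j-k|\}+2\sqrt{3h}\le C\sqrt{h|j-k|}.$$

(iii) The three parts of $s_j-s_k$ have norms at most $6h$, $mh$, and $2mn^{-5/2}$. This proves the first estimate.

Next consider $\langle s_{j'},s_j\rangle-\|s_k\|^2$. In modulus, the $v$-part contributes at most $18h^2$. By (7), the $z$-part contributes at most $8mh^2$. The $\zeta$-part contributes
$$|e^{i/n}-1|^2\left(1-\cos\frac{j-j'}n\right)\le\frac{m^2h^2}2 .$$
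Therefore
$$\left|\langle s_{j'},s_j\rangle-\|s_k\|^2\right|\le27m^2h^2. \tag{8}$$

We estimate $\langle q_{j'},s_j\rangle-\langle q_k,s_k\rangle$ one coordinate at a time. Suppose first that the coordinate of $p$ is constant on $[k,k+m]$. Then that of $q$ varies by at most $mh$, and by (4) that of $s$ varies by at most $2mh^2$. The contribution is at most $4mh^2$. If instead the coordinate of $p$ changes sign, then that of $q$ vanishes somewhere in $[k,k+m]$ and is at most $mh$ in modulus throughout. The contribution is again at most $4mh^2$. Together with (6) and (8), this proves the second estimate.

(iv) By (5), and by (8) with $m=1$, the inner product is at most $-h^2/4+27h^2N/\alpha<0$. □

**Theorem 3.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge1$, $\gamma\in(0,1/2]$, and*
$$\min\{\alpha_{\max},\ D^2/\varepsilon^2,\ \Delta/\varepsilon^2\}\ge C_0. \tag{9}$$
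*Then $\mathcal P(\Delta,D)$ contains a problem on a box in $\mathbb R^{10}$ for which SPG2, with $\alpha_0=\alpha_{\max}$ and with either the standard rule or plain halving, has*
$$T_\varepsilon\ \ge\ c_0\,\frac{\min\{M\Delta/\gamma,\ D^2\}}{\varepsilon^2}\,\min\left\{\alpha_{\max},\frac{D^2}{\varepsilon^2}\right\}.$$

*Proof.* Fix an integer $K\ge0$. We first construct a problem on which SPG2, with initial steplength and upper safeguard both equal to $\alpha$, generates $x_0,\dots,x_K$. Then we rescale it.

*Step 1. The objective function.* Define $\varphi_k$ and $F_k$ as in Lemma 3.2, with $\delta_k=\gamma(c_k+h^2)\le6\gamma h$. By that lemma and Lemma 3.3(ii),
$$|\varphi_j-\varphi_k|+|\langle g_k,x_j-x_k\rangle|+\|g_j-g_k\|^2\le Ch|j-k|.$$
By Lemma 3.3(i), the right-hand side is at most $C\|x_j-x_k\|^2$. Thus Lemma 3.1 applies to the indices $0,\dots,K+n$ with an absolute constant $B$. The resulting function satisfies
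$$\tilde f\ge-C(1+\gamma hK/M).$$

Set
$$f(v,\zeta,z)=\tilde f(v,\zeta,z)+\Lambda\max\{|\zeta|-1,0\}^2,$$
where the absolute constant $\Lambda>0$ is chosen below. The added term is $\Lambda$ times the squared distance to a convex set that contains every $x_k$. So $f$ interpolates the same data and has the same lower bound, and $\nabla f$ has an absolute Lipschitz constant $L_0$. We take $L_0\ge5$.

*Step 2. The values at longer steps.* Let $k\le K$, let $m\ge2$ be an integer, and put $w=x_k+ms_k$ and $\mu=m^2h$. We claim that
$$\tilde f(w)\ge F_k-\gamma mc_k-C\min\{\mu,\mu^2\}. \tag{10}$$

If $m\ge n$, then $\mu\ge1$. Expansion at $x_k$ gives
$$\tilde f(w)\ge\varphi_k-mc_k-Cm^2\|s_k\|^2\ge F_k-C\mu,$$
which implies (10).

If $m<n$, then $\mu<1$, and we expand at the later iterate $x_{k+m}$. By Lemma 3.3(iii), the vector $e=w-x_{k+m}=\sum_{j=k}^{k+m-1}(s_k-s_j)$ satisfies
$$\|e\|\le C\mu,\qquad|\langle g_{k+m},e\rangle|\le Cm^3h^2.$$
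The same lemma gives $|c_j-c_k|\le Cm^2h^2$ for $k\le j\le k+m$. Hence, by Lemma 3.2,
$$\varphi_{k+m}\ge F_k-\gamma mc_k-Cm^3h^2 .$$
Since $\tilde f(w)\ge\varphi_{k+m}+\langle g_{k+m},e\rangle-C\|e\|^2$ and $m^3h^2\le\mu^2$, (10) follows.

The $\zeta$-component of $w$ has squared modulus
$$|1+m(e^{i/n}-1)|^2=1+m(m-1)|e^{i/n}-1|^2\ge1+\mu/4 .$$
The added term at $w$ is therefore at least $c\Lambda\min\{\mu,\mu^2\}$. The constant in (10) does not depend on $\Lambda$, so we can fix $\Lambda$ such that
$$f(x_k+ms_k)\ge F_k-\gamma mc_k+800\min\{\mu,\mu^2\}\qquad(m=2,3,\dots). \tag{11}$$

*Step 3. The run.* Let $\Omega=[-1,1]^2\times[-R,R]^8$ with $R=C\sqrt{N+hK}$. By Lemma 3.3, the constant can be chosen so that $\Omega$ contains $x_k$ and $x_k+Ns_k$ for all $k\le K$.

Suppose that SPG2 has generated $x_0,\dots,x_k$, where $k<K$, and that $\alpha_k=\alpha$. By (6),
$$x_k-\alpha g_k=(x_k+Ns_k)+\alpha q_k .$$
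The $v$-part of $x_k+Ns_k$ is the vertex $p_k$ of the square, and $q_k$ is an outward normal there. Hence $d_k=Ns_k$ and $G_k=Nc_k\le5$. For $\lambda=mh$, test (1) reads
$$f(x_k+ms_k)\le F_k-\gamma mc_k .$$

By (11), the values $\lambda=1,\frac12,\dots,2h$ all fail this test. They are also the values that the standard rule tries. Indeed, for $\lambda\le1/16$ the interval $[0.1,0.9\lambda]$ is empty. For $\lambda\ge1/8$ we have $\mu=\lambda^2N\ge1/4$, so the bracket in (2) is at least 50 and $\lambda_q\le0.05$.

The value $\lambda=h$ passes, by the definition of $\varphi_{k+1}$. The next iterate is thus $x_{k+1}$, and Lemma 3.3(iv) gives $\alpha_{k+1}=\alpha$. This completes the induction.

One coordinate of $q_k$ has modulus at least $1/2$. In that coordinate $-g_k$ has modulus at least $1/2$ and points toward a bound that is at distance at least $1/5$, by (4). In summary, for $k\le K$ and $0<t\le1/5$,
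$$\|r_t(x_k)\|_\infty\ge\frac t5,\qquad(\operatorname{diam}\Omega)^2\le C\Big(N+\frac KN\Big),\qquad f(x_0)-\inf f\le C\Big(1+\frac{\gamma K}{MN}\Big). \tag{12}$$

*Step 4. Scaling.* Let $E=\min\{M\Delta/\gamma,D^2\}$, and let $c_1$ be a small absolute constant. Take for $N$ the largest power of 16 not exceeding $c_1H$, and put
$$K=\lfloor c_1NE/\varepsilon^2\rfloor,\qquad\alpha=\alpha_{\max}/L_0,\qquad a=10L_0\varepsilon .$$
If $c_1$ is small, then $\alpha\ge200N$. If $C_0$ is then large, $N\ge16$.

The function $\hat f(x)=(a^2/L_0)f(x/a)$ has a 1-Lipschitz gradient. Test (1), formula (2), and the sign of $b_k$ are invariant under this scaling. So SPG2 with safeguard $\alpha_{\max}$, applied to $\hat f$ on $a\Omega$, generates $ax_0,\dots,ax_K$. Its stopping residual at $ax_k$ is
$$a\|r_{1/L_0}(x_k)\|_\infty\ge2\varepsilon .$$
By (12), the squared diameter of $a\Omega$ is at most $Cc_1D^2$, and the initial gap is at most $C\varepsilon^2+Cc_1\Delta$. The problem therefore lies in $\mathcal P(\Delta,D)$ for suitable $c_1$ and $C_0$. Finally,
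$$T_\varepsilon\ge K+1\ge c_1^2HE/(16\varepsilon^2).\qquad\square$$

If $M\Delta/\gamma\le D^2$, Theorems 2.1 and 3.4 agree up to an absolute factor, simultaneously in $M$, $\gamma$, $\Delta$, $D$, $\varepsilon$, and $\alpha_{\max}$. If only $\Delta\le D^2$, they agree up to a factor $CM/\gamma$.

*Remark.* The choice $\alpha_0=\alpha_{\max}$ is not essential. Suppose, in addition to (9), that $\min\{D^2,\Delta\}\ge CM\varepsilon^2$. Then the same lower bound holds in $M+10$ variables for every $\alpha_0\ge L_0$.

To see this, add variables $\xi\in[0,1]^M$ before scaling. Let $\xi^j$ have its first $j$ entries equal to 1 and the others equal to 0. Replace $x_k$ and $g_k$ by $(x_k,\xi^M)$ and $(g_k,-\xi^M)$. Precede them by the points $(x_0,\xi^j)$, $0\le j<M$, with gradients $(0,-\xi^{j+1})$. Give the first new point the value 1 and the other new points the value 0.

Consider a pair of data points of which at least one is new. Let them differ in $\ell\ge1$ entries of $\xi$, and let $k$ be the index of the old point, with $k=0$ if both are new. Their squared distance is at least $\ell+chk$. Their difference of values, the linear terms, and the squared difference of gradients are at most $C(\ell+hk)$. So Lemma 3.1 still applies, and the last two bounds in (12) increase by at most $CM$.

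For any unscaled initial steplength at least 1, the first $M$ iterations accept $\lambda=1$ and have $b_j=0$. The value 1 has then left the memory, and the run continues as before. After scaling, the choice $\alpha_0=1/\|r_1(x_0)\|_\infty$ of [5] equals $1/(10\varepsilon)$. It is therefore covered whenever it is admissible and $\varepsilon\le1/(10L_0)$.

## 4. Other backtracking rules and unbounded steplengths.

The proof of Theorem 3.4 uses the fact that the rejected steps are integer multiples of the accepted one. We now show that changing the rule does not remove the order $\varepsilon^{-4}$.

A *deterministic rule* selects the new value in $[\sigma_1\lambda,\sigma_2\lambda]$ as any function of $\Omega$, the parameters, and the values and gradients at all iterates and trial points so far. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [17].

**Theorem 4.1.** *There are $c_0,C_0>0$, depending only on $\sigma_1$ and $\sigma_2$, with the following property. Let $M\ge1$ and $\gamma\in(0,1/2]$, and assume (9). For every deterministic rule, $\mathcal P(\Delta,D)$ contains a problem on which SPG2 with $\alpha_0=\alpha_{\max}$ has*
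$$T_\varepsilon\ \ge\ c_0\,\frac{\min\{M\Delta/\gamma,\ D^2\}}{\varepsilon^2}\,\min\left\{\sqrt{\alpha_{\max}},\frac{D^2}{\varepsilon^2}\right\}.$$
*The feasible set is the product of a disk and a Euclidean ball whose dimension depends on the parameters.*

*Proof.* Constants may now depend on $\sigma_1$ and $\sigma_2$. Let $N$ be a sufficiently large integer, let $h=1/N$, and let $\alpha\ge C_1N^2$ with $C_1$ large. Put
$$\Omega=\{v\in\mathbb C:|v|\le1\}\times\{u\in\mathbb R^{K+1}:\|u\|\le\sqrt N+\sqrt{hK}\},$$
and let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Start from $x_0=(w_*,0)$, where $w_*=(1-i)/2$.

Given $x_k=(v_k,u_k)$ and the earlier accepted steps, define
$$p_k=e^{i(\lambda_0+\dots+\lambda_{k-1})},\qquad d_k=(p_k-v_k,\sqrt Ne_k),\qquad g_k=-(p_k,0)-d_k/\alpha .$$
At $x_0$ the oracle returns the value $\varphi_0=0$ and the gradient $g_0$. In iteration $k<K$ it answers as follows.

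- At a trial point with $\lambda>h$, it returns the value $F_k$ and the gradient $g_k$.
- At the first trial point with $\lambda\le h$, it sets $\lambda_k=\lambda$ and returns the value $\varphi_{k+1}=F_k+\gamma\lambda_k\langle g_k,d_k\rangle$ and the gradient $g_{k+1}$.

*The run.* We have $\sigma_1h<\lambda_k\le h$, so $\|u_k\|^2\le hk$ and $x_k+d_k\in\Omega$. The vector $(p_k,0)$ is an outward normal at $x_k+d_k$. Hence $P(x_k-\alpha g_k)=x_k+d_k$, and $\langle g_k,d_k\rangle<0$. The first kind of answer is thus rejected and the second is accepted. Note also that $|\langle g_j,d_k\rangle|\le3$ for all $j,k$.

The numbers $w_k=v_k\bar p_k$ satisfy $w_{k+1}=e^{-i\lambda_k}[(1-\lambda_k)w_k+\lambda_k]$. Since $1-w_*=iw_*$,
$$|w_{k+1}-w_*|\le(1-\lambda_k)|w_k-w_*|+\lambda_k^2,$$
and induction gives $|w_k-w_*|\le h$. It follows that
$$\langle p_k-v_k,p_{k+1}-p_k\rangle=\langle1-w_k,e^{i\lambda_k}-1\rangle=\lambda_k\left(\tfrac12+O(h)\right)\ge\lambda_k/4 .$$
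Therefore $b_k\le\lambda_k[-\lambda_k/4+2(N+4)/\alpha]<0$, and the spectral steplength remains equal to $\alpha$.

Moreover, $|v_k|\le3/4$, and the $v$-part of $g_k$ has modulus between $1/2$ and $5/4$. For $t\le1/5$ the $v$-part of $x_k-tg_k$ lies in the disk, so $\|r_t(x_k)\|_\infty\ge t/5$.

*Interpolation.* Every queried point has the form $x_k+\theta d_k$, where either $\theta=0$ or $\theta>h$ is a rejected step. Take two of them, with different labels $(k,\theta)$ and $(j,\theta')$, where $k\le j$. Put
$$\omega=\theta+\theta'+(j-k)h\ \ge\ h .$$
If $j=k$, their $e_k$-coordinates differ by at least $\sqrt N(1-\sigma_2)\max\{\theta,\theta'\}$. If $j>k$, they differ by at least $\sqrt N(1-\sigma_2)\max\{\theta,\lambda_k\}$ along $e_k$, by $\sqrt N\lambda_\ell$ along $e_\ell$ for $k<\ell<j$, and by $\sqrt N\theta'$ along $e_j$. In both cases their squared distance is at least
$$cN\left[\theta^2+\theta'^2+(j-k)h^2\right]\ge c\omega .$$

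By Lemma 3.2 with $\delta=3\gamma h$, their values differ by at most $C\omega$. The linear terms in Lemma 3.1 are at most $3\omega$ in modulus. Their gradients differ by at most
$$\min\{2,(j-k)h\}+2\sqrt{N+4}/\alpha\le C\sqrt\omega .$$
So Lemma 3.1 yields one function that reproduces all the answers. It satisfies (12), and its gradient has a Lipschitz constant $L_0\ge5$ that depends only on $\sigma_1$ and $\sigma_2$.

Now repeat Step 4 of the previous proof, with $\min\{\sqrt{\alpha_{\max}},D^2/\varepsilon^2\}$ in place of $H$. The scaling factors do not depend on the rule, so the rule can be given the scaled data throughout the construction. □

Theorem 2.1 gives no bound for SPG2 when $D$ and $\alpha_{\max}$ are both infinite. In that case even the stationarity of accumulation points, proved in [5, Theorem 2.4] for finite $\alpha_{\max}$, is lost.

**Theorem 4.2.** *Let $M\ge1$, $\gamma\in(0,1/2]$, $\alpha_{\min}>0$, and $\Omega=[-1,1]\times[-1,\infty)$. There is $f\in C^\infty(\mathbb R^2)$, with 1-Lipschitz gradient and compact sublevel sets on $\Omega$, with the following property. For some $x_0$ and some finite $\alpha_0$, SPG2 with the standard rule and $\alpha_{\max}=\infty$ has $b_k>0$ for all $k$ and converges to an interior point of $\Omega$ at which $\nabla f\ne0$.*

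*Proof.* It suffices to obtain a Lipschitz gradient, since dividing $f$ by $L\ge1$ and multiplying all $\alpha_k$ by $L$ leaves the run constructed below unchanged. We number the iterates from a large index $k_0>M$. Define
$$\lambda_k=2^{-8^k},\qquad u_k=-4^{-k},\qquad t_k=u_{k+1}-u_k,\qquad 1+w_k=\prod_{j\ge k}(1-\lambda_j)^{-1}.$$
The sequence $w_k$ decreases, and $0<w_k\le2\lambda_k$ for large $k$. Put
$$x_k=(w_k,u_k),\qquad\alpha_k=t_k/\lambda_k^3,\qquad g_k=(1+\omega_k,\,-\lambda_k^2).$$
Then $s_k=(-\lambda_k(1+w_k),t_k)$ and $\alpha_k\to\infty$. Define $\omega_k$ by $\omega_k\to0$ and
$$\omega_{k+1}-\omega_k=\frac{t_k(\lambda_k^2-\lambda_{k+1}^2)-\|s_k\|^2/\alpha_{k+1}}{\lambda_k(1+w_k)} .$$
The right-hand side is $O(\lambda_k)$, so $\omega_k$ is well defined and $\omega_k=O(\lambda_k)$. This choice gives $b_k=\|s_k\|^2/\alpha_{k+1}>0$. Thus the $\alpha_k$ are the spectral steplengths of the sequence.

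Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1/4,1/4]$, and equal to 1 near 0. Let $\psi(u)=u^2e^{-1/u}$ for $u>0$ and $\psi(u)=0$ otherwise. Set
$$f(w,u)=w+\psi(u)+\sum_{k\ge k_0}\chi\big(4^k(u-u_k)\big)\left[\omega_k(w-w_k)-\lambda_k^2(u-u_k)\right].$$
The terms of the sum have disjoint supports contained in $\{u<0\}$. For bounded $w$, the derivatives of order $\ell$ of the $k$th term are $O(4^{k\ell}\lambda_k)$. Hence $f$ is $C^\infty$ and $\nabla f(0,0)=(1,0)$. Since $\psi''$ is bounded and $\psi(u)\to\infty$, the gradient is Lipschitz on $\Omega$ and the sublevel sets are compact. Also $f(x_k)=w_k$ and $\nabla f(x_k)=g_k$.

For large $k$, the projection sends the first coordinate of $x_k-\alpha_kg_k$ to $-1$ and leaves the second unchanged. Hence $d_k=s_k/\lambda_k$, and
$$G_k=(1+\omega_k)(1+w_k)+t_k\lambda_k\in(0,2].$$
The step $\lambda_k$ passes (1), because $w_k-w_{k+1}\ge\lambda_k\ge\gamma\lambda_kG_k$.

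Consider a step $\lambda=m\lambda_k\le1$ with $m\ge2$. The trial point $(w,u)$ has $w\ge-m\lambda_k$ and $u\ge m4^{-k-1}$. If $k_0$ is large, then for all $k\ge k_0$
$$\psi(u)\ge m^2\,16^{-k-1}\exp(-2\cdot4^k)\ge m^2\lambda_{k-M}.$$
It follows that
$$f(w,u)\ge(m^2-m)\lambda_{k-M}\ge2\lambda_{k-M}\ge w_{k-M}\ge F_k,$$
so the step is rejected. If $\lambda\ge1/8$, the same estimate gives $f(w,u)\ge1/(128\lambda_k)$, and then $\lambda_q<0.1$. The standard rule therefore halves the step until it reaches $\lambda_k$. Thus SPG2 generates the sequence $x_k$, which converges to $(0,0)$. □

## 5. Final remarks.

The difference between the two algorithms has a simple cause. When $\alpha_k$ is large, the projection cuts off the coordinates that are close to a bound, although they may carry nearly all of the gradient. Coordinates with a small gradient and distant bounds then dominate $d_k$. Backtracking along the segment preserves this imbalance, whereas projecting again removes it.

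Each iteration of SPG1 uses $O(1+\log\alpha_{\max})$ projections for fixed $\sigma_2$. Hence, when the bounds of sections 2 and 3 match and $H$ is much larger than $\log\alpha_{\max}$, SPG2 has the worse worst case even if only projections are counted.

A second projection is enough to repair the bound. If the first trial point of SPG2 is rejected, restart the search along $r_1(x_k)$. On $\mathcal P(\Delta,D)$ the unit step along this direction passes (1), and the proof of Theorem 2.1 then gives the SPG1 bound.

These results concern the worst case in exact arithmetic, and the constants have not been optimized. They do not contradict the experiments of [5], in which most of the objectives are quadratic. The lower bounds rely on negative curvature along the steps. We leave open whether a comparable separation exists for convex objectives, or under a fixed Lipschitz bound on the Hessian.

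## REFERENCES

[1] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[2] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032; arXiv:1706.02235.

[3] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] E. G. Birgin, G. N. Grapiglia, and D. S. Marcondes, *Active-set Newton-MR methods for nonconvex optimization problems with bound constraints*, arXiv:2508.20967, 2025.

[5] E. G. Birgin, J. M. Martínez, and M. Raydan, *Nonmonotone spectral projected gradient methods on convex sets*, SIAM J. Optim., 10 (2000), pp. 1196–1211.

[6] E. G. Birgin, J. M. Martínez, and M. Raydan, *Algorithm 813: SPG—software for convex-constrained optimization*, ACM Trans. Math. Software, 27 (2001), pp. 340–349.

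[7] E. G. Birgin, J. M. Martínez, and M. Raydan, *Spectral projected gradient methods: Review and perspectives*, J. Stat. Softw., 60 (2014), no. 3.

[8] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[9] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, 64 (2015), pp. 1349–1361.

[10] Y.-H. Dai and R. Fletcher, *Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming*, Numer. Math., 100 (2005), pp. 21–47.

[11] Y. Drori and O. Shamir, *The complexity of finding stationary points with stochastic gradient descent*, in Proceedings of the 37th International Conference on Machine Learning, 2020.

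[12] O. P. Ferreira, M. V. Lemes, and L. F. Prudente, *On the inexact scaled gradient projection method*, arXiv:2106.04786, 2021.

[13] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

[14] H. Hamaguchi, N. Marumo, and A. Takeda, *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206, 2026.

[15] S. Lacoste-Julien, *Convergence rate of Frank-Wolfe for non-convex objectives*, arXiv:1607.00345, 2016.

[16] M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone, and D. Scuppa, *Projected gradient methods with momentum*, arXiv:2601.16683, 2026.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 8 (1973), pp. 135–152.
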